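\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mh}{\mathrm{MH}}
\DeclareMathOperator{\pdim}{pdim}
\DeclareMathOperator{\tim}{time}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\adimFS}[1]{\operatorname{adim}_{\textup{FS}}^{#1}}
\newcommand{\aDimFS}[1]{\operatorname{aDim}_{\textup{FS}}^{#1}}
\newcommand{\odimFS}[1]{\operatorname{odim}_{\textup{FS}}^{#1}}
\newcommand{\oDimFS}[1]{\operatorname{oDim}_{\textup{FS}}^{#1}}

\title{Multi-Head Finite-State Dimension Obeys Data Processing\\ for Oblivious Heads but Not for Adaptive Heads}
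\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A measure of information should not grow when part of each symbol is erased. We show that whether multi-head finite-state dimension has this data processing property depends on how the heads move. For oblivious heads, with no bound on their number, it does: a letter-to-letter map never increases the dimension or the strong dimension, measured in bits per symbol. For adaptive heads it fails by the largest possible margin. We construct a sequence over a large finite alphabet that has adaptive three-head strong predimension 0 and has a binary letter-to-letter image of adaptive multi-head dimension 1. The image has dimension 1 even for algorithms with random access to the past, provided that their time--memory product is at most $n^{2-\varepsilon}$ for some $\varepsilon>0$, and even if they may read hints at a cost of one bit per hint bit. For these gamblers, the exponent 2 cannot be increased and the three heads cannot be replaced by two. No hardness assumption is used.
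\end{abstract}

\section{Introduction}

This paper shows that oblivious and adaptive multi-head finite-state dimensions obey different laws. The first satisfies the data processing inequality. The second does not, because three adaptive heads are enough to run a pseudorandom generator that defeats gamblers far stronger than any multi-head finite-state gambler.

Finite-state dimension and its strong counterpart~\cite{DLLM04,AHLM07} measure the information density of a sequence by the success of finite automata that bet on it. Huang, Li, Lutz, and Lutz~\cite{mhfsd} gave these automata trailing heads, which reread the past on a fixed, \emph{oblivious} schedule, and Lutz~\cite{mhfsc} characterized the resulting dimensions by compression. Cruz, Glashausser, Li, and Lutz~\cite{CGLL} then let the data steer the heads. They proved that these \emph{adaptive} gamblers can outperform oblivious gamblers with the same number of heads, and they asked about the effects of two-way movement and nondeterminism. Cruz, Glashausser, and Lutz~\cite{CGL} later showed that one adaptive trailing head can beat any number of oblivious ones by more than $0.3$.

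These results compare the values of the two dimensions. They leave open whether the two behave alike as measures of information, which the common proof of the two hierarchy theorems in~\cite{mhfsd,CGLL} might suggest. We test this on the simplest kind of data processing. A \emph{coding} is a map $\varphi:\Sigma\to\Gamma$ between alphabets, applied to a sequence letter by letter. A dimension notion satisfies the \emph{data processing inequality} if
\begin{equation}\label{eq:dpi}
    \dim(\varphi(S))\log|\Gamma|\leq\dim(S)\log|\Sigma|
\end{equation}
for all codings $\varphi$ and all $S\in\Sigma^\omega$. Finite-state dimension satisfies~\eqref{eq:dpi} by its characterization through block entropies~\cite{BHV05}, and constructive dimension satisfies it by its characterization through Kolmogorov complexity~\cite{May02}. One can think of the erased part of $S$ as scratch work used to produce $\varphi(S)$. The inequality then says that a gambler can do as well without seeing the scratch work.

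Our first main result (Theorem~\ref{thm:main}) is that~\eqref{eq:dpi} fails for adaptive heads. There are a sequence $S$ over a large finite alphabet and a binary coding $\varphi$ with
\[\aDimFS{(3)}(S)=0\qquad\text{and}\qquad\adimFS{\mh}(\varphi(S))=1.\]
We prove the lower bound for \emph{probing gamblers}. These are arbitrary algorithms with random access to the past. They may read hints at a cost of one bit per hint bit, and they are limited only by a bound of $n^{2-\varepsilon}$ on the product of their time and their memory. This class includes two-way heads of bounded speed, as well as nondeterminism in which each binary choice costs half the capital. Hence neither extension restores the inequality. Neither does any other class of gamblers that contains the adaptive three-head gamblers and, on binary sequences, is contained in this one. The exponent 2 is optimal, since a gambler that stores the entire past can always do without the scratch work.

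Our second main result (Theorem~\ref{thm:obl}) is that oblivious multi-head dimension and strong dimension do satisfy~\eqref{eq:dpi}. The gambler for $\varphi(S)$ may need many more heads than the gambler for $S$. We also show (Theorem~\ref{thm:two}) that probing gamblers can match, on any binary coding of $S$, the adaptive \emph{two}-head predimension of $S$. So three is exactly the number of heads needed to defeat probing gamblers in this way.

The reason for these differences is geometric. Join each position of a sequence to the positions read just before the bet on it. With oblivious heads this graph is governed by commuting dilations, and with one trailing head it is planar at the scale of blocks. In both cases it falls into small pieces when a small fraction of it is removed, and the scratch work can be summed out piece by piece. Two adaptive trailing heads can trace an expander, even if they pause only on a set of steps of density zero.

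The closest earlier result in spirit is due to Nandakumar, Pulari, Akhil S, and Sarma~\cite{NPSS}. Assuming that one-way functions exist, they use pseudorandom generators to obtain sequences that are easy to describe but hard to bet on in polynomial time. Our first result is an unconditional phenomenon of this kind, with a finite automaton in the role of the generator. The contrast between our two main results parallels one found by Ornstein and Weiss~\cite{OW87}: factor maps do not increase entropy for actions of amenable groups, but over a free group the Bernoulli shift on two symbols has the Bernoulli shift on four symbols as a factor. We credit individual techniques where we use them.

Section~\ref{sec:gamblers} defines the gamblers and dimensions. Section~\ref{sec:wiring} constructs the expanders, and Section~\ref{sec:seq} uses them to define a random sequence. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper bound for this sequence and the lower bound for its coding. Sections~\ref{sec:obl} and~\ref{sec:two} treat oblivious heads and two heads, and Section~\ref{sec:conc} lists open questions.

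\section{Gamblers and Dimensions}\label{sec:gamblers}

Alphabets are finite and have at least two letters. Sequences are indexed from 0, logarithms are binary, and $[N]=\{0,\ldots,N-1\}$.

\subsection{Multi-Head Finite-State Gamblers}

We use the model of~\cite{CGLL}, with initial capital 1.

\begin{definition}
An \emph{adaptive $h$-head finite-state gambler} (\emph{$h$-FSG}) $G$ over $\Sigma$ has a finite state set $Q$, an initial state $q_0$, a transition function $\delta:Q\times\Sigma^h\to Q\times\{0,1\}^{h-1}$, and a rational probability distribution $\beta(q)$ on $\Sigma$ for each $q\in Q$.
\end{definition}

On input $S$, head $i$ is at position $\pi_i(n)$ in step $n$, where $\pi_i(0)=0$ and $\pi_h(n)=n$. In that step $G$ bets $\beta(q_n)$ on $S[n]$. The value $\delta(q_n,S[\pi_1(n)],\ldots,S[\pi_h(n)])$ then gives $q_{n+1}$ and the increments $\pi_i(n+1)-\pi_i(n)$ of the trailing heads $i<h$. The gambler is \emph{oblivious} if these increments are determined by a component of the state that evolves autonomously. In that case they are eventually periodic and independent of $S$.

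The \emph{loss} of $G$ on the first $n$ symbols is
\[\ell_G(S,n)=-\sum_{m<n}\log\beta(q_m)(S[m]).\]
The $s$-gale of $G$ has value $2^{sn\log|\Sigma|-\ell_G(S,n)}$ on this prefix. So the predimension and strong predimension of~\cite{CGLL} are
\[\adimFS{(h)}(S)=\inf_G\liminf_{n\to\infty}\frac{\ell_G(S,n)}{n\log|\Sigma|},\qquad
\aDimFS{(h)}(S)=\inf_G\limsup_{n\to\infty}\frac{\ell_G(S,n)}{n\log|\Sigma|},\]
where $G$ ranges over adaptive $h$-FSGs. Their infima over $h$ are $\adimFS{\mh}(S)$ and $\aDimFS{\mh}(S)$. Restricting to oblivious gamblers gives the dimensions $\odimFS{\mh}(S)$ and $\oDimFS{\mh}(S)$ of~\cite{mhfsd}.

\subsection{Probing Gamblers}

\begin{definition}
A \emph{probing gambler} is a Turing machine that bets on a binary sequence $Y$ with the help of a binary \emph{hint sequence}. In step $n$ it is started on $n$ and a binary \emph{memory string}, which is empty in step 0. It may \emph{probe} any bits $Y[i]$ with $i<n$, and it may read further hint bits from left to right. It then outputs a rational distribution on $\{0,1\}$, which is its bet on $Y[n]$, and the memory string for the next step.
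\end{definition}

A \emph{run} on $Y$ consists of a probing gambler and a hint sequence for which every step halts. The hints may depend on $Y$ in any way. The loss $\ell(n)$ of a run is the loss of its first $n$ bets, defined as above, plus the number of hint bits read in those steps. Let $\tim(n)$ be $n$ plus the number of probes in those steps. Let $\mem(n)$ be $\log n$ plus the greatest length of a memory string in those steps. Computation within a step is free.

\begin{definition}
A run is \emph{subquadratic} if there is an $\varepsilon>0$ such that $\tim(n)\mem(n)\leq n^{2-\varepsilon}$ for all large $n$. The \emph{probing dimension} $\pdim(Y)$ is the infimum of $\liminf_n\ell(n)/n$ over all subquadratic runs on $Y$.
\end{definition}

A multi-head finite-state gambler, with one-way or two-way heads of bounded speed, can be simulated with $\tim(n)=O(n)$ and $\mem(n)=O(\log n)$. In particular,
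\begin{equation}\label{eq:sandwich}
    \pdim(Y)\leq\adimFS{\mh}(Y)\leq 1.
\end{equation}

\section{Monotone Expanders Close to the Identity}\label{sec:wiring}

In Sections~\ref{sec:wiring} through~\ref{sec:lb}, let $D=2^{40}$.

\begin{definition}
A \emph{wiring} on $[N]$ consists of a set $I\subseteq[N]$ and strictly increasing maps $f_1,\ldots,f_D:I\to[N]$. Its \emph{graph} is the bipartite multigraph with left vertex set $\{0,1\}\times I$ and right vertex set $[N]$ that has, for each \emph{label} $j\in\{1,\ldots,D\}$ and each $i\in I$, an edge $(j,i)$ joining $(j\bmod 2,i)$ to $f_j(i)$.
\end{definition}

Left vertices have degree $D/2$, and the edges at any one vertex have distinct labels. We count a pair of parallel edges as a cycle of length 2.

\begin{theorem}\label{thm:wiring}
For all large $\nu$ and $N=2^\nu$, there are a wiring on $[N]$ with $|I|\geq(1-1/\nu)N$ and a number $R_\nu=2^{\nu-O(\log^2\nu)}$ such that every nonempty subgraph of minimum degree greater than $D/4$ has more than $R_\nu$ left vertices.
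\end{theorem}

Expanders made of monotone maps were studied by Dvir and Wigderson~\cite{DW10} and obtained with constant degree by Bourgain and Yehudayoff~\cite{BY13}. We need expansion only for smaller sets, but we need the maps to omit a vanishing fraction of $[N]$ while the degree stays fixed. We therefore give a direct construction by random lifts, in the manner of~\cite{BL06,ACKM19,JMOPT22}. It begins with a small wiring of large girth. The idea behind this first step is that random automorphisms of a rooted tree generate a free group (see~\cite{AV05}).

\begin{lemma}\label{lem:girth}
For integers $g,\nu\geq 2$ and $n_0=(64\nu^2g^2D^g)^g$, there is a wiring on $[n_0]$ with $|I|\geq(1-\frac{1}{2\nu})n_0$ whose graph has no cycle of length at most $g$.
\end{lemma}

\begin{proof}
Let $p=16\nu gD^g$ and $m=4\nu gp$, so that $n_0=m^g$. For each label $j$ and each string $u$ over $\Z_m$ of length less than $g$, choose $a(j,u)\in[p]$ uniformly and independently. For $0\leq r\leq g$, define permutations $f_j$ of $\Z_m^r$ by
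\[f_j(u)_i=u_i+a(j,u_1\cdots u_{i-1})\pmod m.\]
Let $H_r$ have left vertex set $\{0,1\}\times\Z_m^r$, right vertex set $\Z_m^r$, and edges $(j,u)$ joining $(j\bmod 2,u)$ to $f_j(u)$.

Fix a left vertex of $H_g$ and a sequence of at most $g$ labels that describes a nonempty non-backtracking walk from it. Which label sequences do so is independent of the random choices. Truncating the strings gives a non-backtracking walk in each $H_r$, and the number of distinct vertices on this walk is nondecreasing in $r$.

Let $r<g$, condition on $H_r$, and suppose the walk in $H_r$ repeats a vertex. A shortest closed segment of it is a cycle. In $H_{r+1}$, the two ends of this segment differ in their last coordinate by a signed sum of the values $a(j,u)$ over the distinct edges $(j,u)$ of the cycle. This sum vanishes modulo $m$ with probability at most $1/p$. If it does not vanish, the number of distinct vertices increases. Hence, with probability at least $1-g/p$, the walk in $H_g$ repeats no vertex.

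At most $2D^g$ label sequences are possible from each left vertex. So the expected fraction of strings $u$ for which $(0,u)$ or $(1,u)$ lies on a cycle of length at most $g$ is at most $4D^gg/p=1/(4\nu)$. Fix choices that meet this bound and discard those strings. Also discard the strings with a coordinate in $\{m-p,\ldots,m-1\}$, whose fraction is at most $gp/m=1/(4\nu)$. On the remaining set $I$ no addition wraps around, so each $f_j$ is strictly increasing in the lexicographic order. Use that order to identify $\Z_m^g$ with $[n_0]$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $\rho\geq1$ be an integer and $w=2^\rho$. Let $H$ be a bipartite graph with $n_0$ right vertices, maximum degree at most $D$, and no cycle of length at most $2\rho$. Form a matrix $Z$ from the biadjacency matrix of $H$ by placing independent complex random variables of mean 0 and modulus at most 2 on the edges. Then its operator norm satisfies
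\[\Pr\big[\|Z\|>D/16\big]\leq n_04^{-w}.\]
\end{lemma}

\begin{proof}
Given $Z$, draw $W_e$ on the unit circle, independently for each edge $e$, with density $\omega\mapsto 1+\frac12\operatorname{Re}(\overline{Z_e}\omega)$ relative to the uniform measure. Then $\E[W\mid Z]=Z/4$, and unconditionally the $W_e$ are independent and uniform. By Jensen's inequality,
\[\E\|Z\|^{2w}\leq 4^{2w}\,\E\tr(W^*W)^w.\]
The expected trace is the number of closed walks of length $2w$ from a right vertex that traverse each edge equally often in the two directions. We now count these walks.

In a subgraph of minimum degree at least 3, the non-backtracking walks of length $\rho$ from one vertex have distinct endpoints. Such a subgraph therefore has more than $w$ vertices and more than $w$ edges. It follows that a subgraph with $v$ vertices and $e\leq w$ edges can be dismantled by repeatedly deleting a vertex of degree at most 2. So it has an orientation with all out-degrees at most 2, and $e\leq 2(v-1)$.

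Apply this to the subgraph traversed by one of our walks. The edges along which new vertices are discovered form a spanning tree, and there are $e-v+1\leq w/2$ other edges. Orient the tree edges toward the starting vertex, and orient the others with out-degrees at most 2. All out-degrees are then at most 3. The steps of the walk are of three kinds.
\begin{enumerate}
    \item Steps against the orientation. There are exactly $w$ of these.
    \item Steps along the orientation on an edge not used before. Such an edge is not a tree edge, so there are at most $w/2$ of these.
    \item Steps along the orientation on an edge used before.
\end{enumerate}
Record the kind of each step. For kinds 1 and 2, record the edge taken, which has at most $D$ possibilities. For kind 3, record its index among the at most three previously used edges that point out of the current vertex. The orientation of an edge is revealed when it is first used, so this record and the starting vertex determine the walk. There are thus at most $n_05^{2w}D^{3w/2}$ walks, and
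\[\E\|Z\|^{2w}\leq n_0(20D^{3/4})^{2w}\leq n_0(D/32)^{2w}.\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wiring}]
Let $\rho=\lceil\log\nu\rceil$. Apply Lemma~\ref{lem:girth} with $g=2\rho$ to get a wiring $(I^0,f^0_1,\ldots,f^0_D)$ on $[n_0]$ with graph $H$, where $n_0=2^{O(\log^2\nu)}$. Let $M=\lfloor N/n_0\rfloor$ and $P=\lfloor M/(4\nu)\rfloor$. Choose $a_e\in[P]$ uniformly and independently for each edge $e$ of $H$, and set
\[I=\{uM+x\mid u\in I^0,\ x\in[M-P]\},\qquad f_j(uM+x)=f^0_j(u)M+x+a_{(j,u)}.\]
This is a wiring on $[N]$, and $|I|\geq(N-n_0)(1-\frac{3}{4\nu})\geq(1-1/\nu)N$ for large $\nu$.

For $\theta\in[-\frac12,\frac12]$, let $B_\theta$ be the matrix with entry $\exp(2\pi\mathrm{i}\theta a_e)$ on each edge $e$ of $H$. We always have $\|B_\theta\|\leq D$. If $|\theta|\geq 8/P$, then the mean of each entry has modulus at most $1/(2P|\theta|)\leq1/16$, so $\|\E B_\theta\|\leq D/16$. For such $\theta$, Lemma~\ref{lem:norm} applied to $B_\theta-\E B_\theta$ gives
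\[\Pr\big[\|B_\theta\|>D/8\big]\leq n_04^{-\nu}\leq 1/P.\]
By Fubini's theorem, we can fix the $a_e$ so that $\|B_\theta\|\leq D/8$ outside a set of measure at most $17/P$.

Consider a nonempty subgraph of the new graph with left vertex set $A$, right vertex set $A'$, and minimum degree greater than $D/4$. Define vectors indexed by the left and right vertices of $H$ by
\[\alpha_\theta(b,u)=\sum_{\substack{x\in[M]\\(b,uM+x)\in A}}\exp(2\pi\mathrm{i}\theta x),\qquad
\alpha'_\theta(u)=\sum_{\substack{x\in[M]\\uM+x\in A'}}\exp(-2\pi\mathrm{i}\theta x).\]
The number of edges between $A$ and $A'$ is $\int\alpha_\theta^{\mathsf T}B_\theta\alpha'_\theta\,d\theta$. We have $\|\alpha_\theta\|\leq|A|$ and $\int\|\alpha_\theta\|^2d\theta=|A|$, and likewise for $\alpha'_\theta$. By the Cauchy--Schwarz inequality,
\[\frac D4\sqrt{|A||A'|}<\int\alpha_\theta^{\mathsf T}B_\theta\alpha'_\theta\,d\theta\leq\frac D8\sqrt{|A||A'|}+\frac{17D}{P}|A||A'|.\]
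So $\sqrt{|A||A'|}>P/136$. Left degrees are at most $D/2$, so $|A'|\leq2|A|$, and hence $|A|>P/200$. Take $R_\nu=P/200$.
\end{proof}

\section{Defining the Family of Sequences}\label{sec:seq}

We now define a random sequence $S$ and a coding $\varphi$. After one initial symbol, $S$ consists of \emph{stages} $\nu=\nu_0,\nu_0+1,\ldots$, where $\nu_0$ is a large constant. Different stages use independent random choices. In stage $\nu$, let $N=2^\nu$ and $T=\lfloor\log\log\nu\rfloor$, and fix a wiring $(I,f_1,\ldots,f_D)$ from Theorem~\ref{thm:wiring}. The stage is a transcript of $T$ rounds of a linear generator, and $\varphi$ erases everything except the generator's output.

\subsection{The Generator}

Siegel~\cite{Sie04} obtained limited independence from expanders, and Christiani and Pagh~\cite{CP14} applied such a step repeatedly. We follow this plan, placing small codes at the vertices as Tanner~\cite{Tan81} did.

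Let $\F=\{z_1,\ldots,z_D\}$ be the field with $D$ elements, let $V=\F^{D/4}$ with its standard bilinear form, and let $v_j=(1,z_j,\ldots,z_j^{D/4-1})$. Any $D/4$ of the vectors $v_j$ are linearly independent. We also regard each element of $V$ as a string of $10D$ bits.

Define arrays $X^0_\tau,X^1_\tau\in V^N$ at \emph{levels} $\tau=0,\ldots,T$. All entries at level 0, and all entries with index $i\notin I$, are \emph{fresh}: they are chosen uniformly and independently. For $i\in I$ and $b\in\{0,1\}$, let
\begin{equation}\label{eq:gen}
    X^b_{\tau+1}[i]=\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\big\langle v_j,X^0_\tau[f_j(i)]\big\rangle\,v_j.
\end{equation}
Thus $X^0$ is the internal state and $X^1$ is the output. Let
\[k_\nu=\lfloor R_\nu/D^T\rfloor=2^{\nu-O(\log^2\nu)}.\]

\begin{lemma}\label{lem:indep}
Any set of at most $k_\nu$ of the entries $X^1_\tau[i]$ is jointly uniform.
\end{lemma}

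\begin{proof}
It suffices to show that every nonzero $\F$-linear form in these entries is uniform on $\F$. We rewrite such a form repeatedly, keeping the property that it has a nonzero coefficient and that entries of $X^0$ occur only at its highest level $\tau$.

If a fresh entry at level $\tau$ occurs, then the form is uniform, since that entry is independent of all other entries at levels up to $\tau$. Otherwise $\tau\geq1$, and the level-$\tau$ part is $\sum_{(b,i)\in A}\langle c_{b,i},X^b_\tau[i]\rangle$ for a nonempty set $A$ of left vertices and nonzero $c_{b,i}\in V$. Substitute~\eqref{eq:gen} into this part. Each substitution multiplies the number of entries by at most $D$, and there are at most $T$ substitutions, so $|A|\leq R_\nu$.

Call an edge with label $j$ at $(b,i)\in A$ \emph{active} if $\langle c_{b,i},v_j\rangle\neq0$. A nonzero vector is orthogonal to fewer than $D/4$ of the $v_j$, so each vertex of $A$ has more than $D/4$ active edges. After the substitution, the coefficient of $X^0_{\tau-1}[m]$ is the sum of $\langle c_{b,i},v_j\rangle v_j$ over the active edges at the right vertex $m$. These edges have distinct labels. If the sum vanishes, then $m$ has either no active edges or more than $D/4$ of them.

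If all these coefficients vanished, the active edges would form a subgraph contradicting Theorem~\ref{thm:wiring}. So the new form has a nonzero coefficient at level $\tau-1$, and we continue. The process stops at level 0 at the latest.
\end{proof}

\subsection{The Layout}

We spread each round over $D$ rows, one for each map $f_j$. This is a version of the unraveling by which Dujmovi\'c, Sidiropoulos, and Wood~\cite{DSW16}, following Kannan, lay out expanders with two queues. A trailing head can pause but cannot skip a position, so our rows also need padding.

Stage $\nu$ consists of rows $r=1,\ldots,DT$. Write $r=\tau D+j$ with $0\leq\tau<T$ and $1\leq j\leq D$, and call $j$ the \emph{label} of the row. Row $r$ has length $L_r$. It contains \emph{cells} $0,\ldots,N-1$ at offsets $x_r(0)<\cdots<x_r(N-1)$, and its other positions are \emph{blanks}. Row 1 has no blanks.

For $r\geq2$, let $j$ be the label of row $r$, and write $L=L_{r-1}$ and $x=x_{r-1}$. The points
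\begin{equation}\label{eq:points}
    \big(x(i),\,x(f_j(i))\big),\qquad i\in I,
\end{equation}
increase strictly in both coordinates. Fix a lattice path through them from $(0,0)$ to $(L-1,L-1)$, with steps $(1,0)$, $(0,1)$, and $(1,1)$, that takes at least one diagonal step between consecutive points of~\eqref{eq:points}. Row $r$ has one position for each lattice point on the path, in order. The two coordinates of the point specify the first and second \emph{parents} of that position in row $r-1$. For $i\in I$, cell $i$ is placed at the point~\eqref{eq:points}. For $i\notin I$, it is placed at the first point with first coordinate $x(i)$.

The path has at least $|I|-1$ diagonal steps, so $L_{r-1}\leq L_r\leq2L_{r-1}-|I|$. By induction,
\begin{equation}\label{eq:length}
    0\leq L_r-N\leq\frac{2^{DT}N}{\nu}\leq\frac{(\log\nu)^D}{\nu}N=o(N).
\end{equation}
We take $\nu_0$ large enough that $L_r\leq2N$ always holds. The first row of a stage is then at least as long as the row before it, where position 0 counts as a row by itself. Assign both parents of its positions by a fixed nondecreasing surjection onto that earlier row. Every position $n\geq1$ now has parents $p_1(n)$ and $p_2(n)$, and
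\begin{equation}\label{eq:parents}
    p_i(1)=0,\qquad p_i(n+1)-p_i(n)\in\{0,1\}\qquad(i=1,2).
\end{equation}

\subsection{The Symbols}

Each position $n$ has a \emph{content} $C[n]\in\Omega=V^4\times\{0,1\}$. Cell $i$ of row $\tau D+j$ has content
\[\big(X^0_\tau[i],\,X^1_\tau[i],\,U^0,\,U^1,\,y\big),\]
where $y$ is the $j$th bit of $X^1_\tau[i]$. If $i\in I$, then $U^b$ is the part of the sum~\eqref{eq:gen} with labels at most $j$. If $i\notin I$, then $U^b=X^b_{\tau+1}[i]$. A blank has content $(0,0,0,0,y)$ with a new uniformly random bit $y$, and $C[0]$ is all zeros.

Let $j(n)$ be the label of the row containing $n$, and let $m_i(n)=p_i(n+2)-p_i(n+1)$. Over the alphabet $\Sigma=\Omega\times\{1,\ldots,D\}\times\{0,1\}^2$, define
\[S[n]=\big(C[n],\,j(n+1),\,m_1(n),\,m_2(n)\big).\]
Let $\varphi:\Sigma\to\{0,1\}$ extract the bit $y$, and let $Y=\varphi(S)$.

\section{Upper Bound for the Adaptive Three-Head Strong Predimension}\label{sec:ub}

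\begin{theorem}\label{thm:ub}
For every outcome of the random choices, $\aDimFS{(3)}(S)=0$.
\end{theorem}

\begin{proof}
Let $n$ be the position of a cell $i\in I$ in a row $\tau D+j\geq2$. Its parents are cells $i$ and $f_j(i)$ of the preceding row. We claim that
\begin{equation}\label{eq:local}
    C[n]=\Phi_j\big(C[p_1(n)],C[p_2(n)]\big)
\end{equation}
for a function $\Phi_j:\Omega^2\to\Omega$ that depends only on $j$. If $j\geq2$, then $\Phi_j$ copies the first parent, reads $X^0_\tau[f_j(i)]$ from the second parent, adds the term with label $j$ to $U^{j\bmod2}$, and updates $y$. If $j=1$, then the preceding row has label $D$, so the components $U^0,U^1$ of all its cells hold the arrays $X^0_\tau,X^1_\tau$. In this case $\Phi_1$ takes the values it needs from those components and starts new partial sums.

Our gambler moves trailing head $i$ by $m_i(n)$ in step $n$, as instructed by $S[n]$. By~\eqref{eq:parents}, this gives $\pi_i(n)=p_i(n+1)$ for all $n$. In step $n$ the gambler also reads $j=j(n+1)$ and stores the guess
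\[\big(\Phi_j(C[\pi_1(n)],C[\pi_2(n)]),\,j,\,1,\,1\big)\]
for $S[n+1]$. It bets a fraction $1-\gamma$ of its capital on the guess and spreads the rest uniformly, where $\gamma\in(0,1)$ is rational.

By~\eqref{eq:local}, each wrong guess is caused by a position in the first row of a stage, a blank, a cell outside $I$, a change of label, or a repeated parent. The first row of a stage causes $O(N)$ wrong guesses. A row $r\geq2$ causes at most
\[(L_r-|I|)+2(L_r-L_{r-1})+O(1),\]
which is $o(N)$ uniformly in $r$, by~\eqref{eq:length}. Stage $\nu$ has length $(1+o(1))DTN$ and $T\to\infty$, so the fraction of wrong guesses in a stage tends to 0. The lengths of consecutive stages have bounded ratio, so the wrong guesses have density 0. Hence the limit superior of the loss per symbol is at most $-\log(1-\gamma)$, which can be made arbitrarily small.
\end{proof}

\section{Lower Bound for the Coded Sequence}\label{sec:lb}

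\begin{theorem}\label{thm:lb}
With probability 1, $\pdim(Y)=1$.
\end{theorem}

Distinct cells of a stage display distinct bits of the arrays $X^1_\tau$, and blanks display independent bits. By Lemma~\ref{lem:indep}, any $k_\nu$ bits of $Y$ in stage $\nu$ are jointly uniform, even conditioned on the earlier stages. We exploit this with the method of Borodin and Cook~\cite{BC82}, dividing a run into windows in which few bits are probed.

\begin{lemma}\label{lem:window}
With probability 1, the following holds for every probing gambler and all sufficiently large $a$. Suppose $[a,a+B)$ lies in stage $\nu$ and $1\leq B\leq\min\{a,k_\nu/2\}$. If a run enters step $a$ with memory string $\sigma$ and makes at most $k_\nu/2$ probes in steps $a,\ldots,a+B-1$, then its loss in these steps is at least $B-2|\sigma|-3\log a$.
\end{lemma}

\begin{proof}
There are countably many probing gamblers, so we may fix one. Fix also $a$, $B$, and $\sigma$. For a binary string $u$, start the gambler in step $a$ with memory $\sigma$ and hints $u$. If it completes $B$ steps, reads exactly $u$, and makes at most $k_\nu/2$ probes, let $\Psi_u$ be $2^B$ times the product of its bets on the actual bits of $Y$. Otherwise let $\Psi_u=0$. Put $\Psi=\sum_u2^{-|u|}\Psi_u$.

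Condition on the earlier stages. Each $\Psi_u$ is then given by a decision tree of depth at most $k_\nu$ in the bits of stage $\nu$. So $\E\Psi$ is unchanged if those bits are replaced by fully independent uniform bits. After this replacement, for any fixed infinite hint sequence, each factor of twice the bet on the actual bit has conditional expectation at most 1, where we count a failed computation as 0. The product of the $B$ factors therefore has expectation at most 1. Its average over a uniformly random hint sequence is $\Psi$, so $\E\Psi\leq1$.

By Markov's inequality, $\Pr[\Psi>a^34^{|\sigma|}]\leq a^{-3}4^{-|\sigma|}$. The sum of this bound over all $\sigma$ and all $B\leq a$ is $2/a^2$. By the Borel--Cantelli lemma, almost surely $\Psi\leq a^34^{|\sigma|}$ for all large $a$ and all $B$ and $\sigma$. A run as in the statement, with loss $\ell$ in these steps, contributes a term $2^{B-\ell}$ to $\Psi$.
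\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Assume the conclusion of Lemma~\ref{lem:window}. Consider a run with $\tim(n)\mem(n)\leq n^{2-\varepsilon}$ for all large $n$, where $0<\varepsilon<1$. For large $n$, let $B=\lceil\mem(n)n^{\varepsilon/2}\rceil$. Since $\tim(n)\geq n$, we have $B\leq2n^{1-\varepsilon/2}$.

Stage $\nu$ ends at position $2^{(1+o(1))\nu}$, and $k_\nu=2^{(1-o(1))\nu}$. So every stage meeting $[n^{1-\varepsilon/8},n)$ has $k_\nu\geq n^{1-\varepsilon/4}$. Divide this interval into windows of length $B$, ignoring a remainder. Discard the $O(\log n)$ windows that meet two stages. Also discard the windows with more than $n^{1-\varepsilon/4}/2$ probes, whose total length is at most
\[\frac{2\tim(n)B}{n^{1-\varepsilon/4}}\leq4n^{1-\varepsilon/4}.\]
The remaining windows have total length $n-o(n)$. By Lemma~\ref{lem:window}, the loss in each of them is at least $B-3\mem(n)\geq(1-3n^{-\varepsilon/2})B$. No step has negative loss, so $\ell(n)\geq n-o(n)$.
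\end{proof}

Theorems~\ref{thm:ub} and~\ref{thm:lb}, together with~\eqref{eq:sandwich}, give our first main result.

\begin{theorem}\label{thm:main}
There are an alphabet $\Sigma$, a coding $\varphi:\Sigma\to\{0,1\}$, and a sequence $S\in\Sigma^\omega$ such that
\[\aDimFS{(3)}(S)=0\qquad\text{and}\qquad\pdim(\varphi(S))=\adimFS{\mh}(\varphi(S))=1.\]
\end{theorem}

The theorem would be false if runs with $\tim(n)\mem(n)=O(n^2)$ were allowed. The bets of any finite-state gambler $G$ define a computable probability measure on $\Sigma^\omega$. A probing gambler that stores the whole prefix can bet according to the image of this measure under $\varphi$, and its loss on $\varphi(S)$ is at most $\ell_G(S,n)$.

Theorem~\ref{thm:main} also has a purely binary form.

\begin{corollary}
There are an integer $c$ and a binary sequence $S'$ with $\aDimFS{(3)}(S')=0$ whose subsequence $S'[0]S'[c]S'[2c]\cdots$ has probing dimension 1.
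\end{corollary}

\begin{proof}
Obtain $S'$ by encoding each symbol $a$ of $S$ injectively as a block of $c$ bits that begins with $\varphi(a)$. A 3-FSG for $S$ can be simulated on $S'$ with $c$ steps for each of its steps. While the leading head reads block $n$, trailing head $i$ reads block $\pi_i(n)$ if that block is new to it, and otherwise waits and remembers the block. Betting on the bits of each block by conditional probabilities reproduces the original loss.
\end{proof}

\section{Data Processing for Oblivious Gamblers}\label{sec:obl}

\begin{theorem}\label{thm:obl}
For every oblivious multi-head finite-state gambler $G$ over $\Sigma$, every coding $\varphi:\Sigma\to\Gamma$, and every $\varepsilon>0$, there is an oblivious multi-head finite-state gambler $G'$ over $\Gamma$ such that
\[\ell_{G'}(\varphi(S),n)\leq\ell_G(S,n)+\varepsilon n\]
for all $S\in\Sigma^\omega$ and all large $n$. Hence $\odimFS{\mh}$ and $\oDimFS{\mh}$ satisfy~\eqref{eq:dpi}.
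\end{theorem}

Let $G$ have $h$ heads. There are a period $c$ and rational speeds $\eta_1,\ldots,\eta_h\in[0,1]$, with $\eta_h=1$, such that $\pi_i(n+c)=\pi_i(n)+\eta_ic$ for all large $n$. A head of speed 0 reads only a fixed prefix, which can be stored in the state, so we assume that all speeds are positive. In this section, the \emph{parents} of a position $n\geq1$ are $\pi_1(n-1),\ldots,\pi_h(n-1)$.

We first turn $G$ into a random source over the alphabet $\Delta=Q\times\Sigma$. Fix a rational $\gamma\in(0,1)$. The pair at position 0 is uniform. For $n\geq1$, with probability $\gamma$ the pair at $n$ is uniform. Otherwise we apply $\delta$ to the state at $n-1$ and the symbols at the parents of $n$ to get a state $q$, and we draw the symbol from $\beta(q)$. The parents are fixed positions and do not depend on these states. Call the resulting measure $\mu$. All its one-step conditional probabilities are at least $\kappa=\gamma/|\Delta|$.

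Let $\bar\mu$ be the image of $\mu$ under $(q,a)\mapsto\varphi(a)$. For $Y=\varphi(S)$, put $\Lambda(n)=-\log\bar\mu(Y[0]\cdots Y[n-1])$. One preimage of this prefix is the sequence of pairs $(q_m,S[m])$ from the run of $G$ on $S$, so
\begin{equation}\label{eq:source}
    \Lambda(n)\leq\ell_G(S,n)-n\log(1-\gamma)+\log|\Delta|.
\end{equation}
It remains to approximate $\bar\mu$ by an oblivious gambler.

A \emph{local rule} has a modulus, a radius $W$, and a finite set $A$ of rationals in $(0,1)$. For all large $n$ it gives a strictly positive rational bet on $Y[n]$. The bet is a fixed function of the residue of $n$, the preceding $W$ symbols, and the symbols within distance $W$ of $\lfloor an\rfloor$ for $a\in A$. The next lemma is the standard mixture of experts.

\begin{lemma}\label{lem:mix}
For every finite set $\mathcal R$ of local rules and every $B\geq1$, there is an oblivious multi-head finite-state gambler with strictly positive bets whose loss on $[kB,(k+1)B)$, for all large $k$, exceeds that of each rule in $\mathcal R$ by at most $\log|\mathcal R|$.
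\end{lemma}

\begin{proof}
Let $W$ be the largest radius. For each rational $a$ used by a rule, keep a trailing head at position $\min\{n,\lfloor an\rfloor+W+1\}$ in step $n$. Its increments lie in $\{0,1\}$ and are eventually periodic. Store the symbols at the last $2W+2$ positions of each head, and store $n$ modulo a suitable constant. For large $n$, this determines the bets of all the rules.

At the start of each block, give the rules equal weights. Bet their weighted average, and multiply each weight by that rule's bet on the actual symbol. This takes finitely many states. The product of the bets over a block is the average of the corresponding products for the rules.
\end{proof}

The next lemma is where we use the commutativity of dilations. It is a form of the Rokhlin lemma (compare~\cite{OW87}), and we prove it with Broder's random ordering argument~\cite{Bro97}.

\begin{lemma}\label{lem:step}
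For every $\xi\in(0,1)$, there are a finite set $F$ of positive rationals and a step function $a:[0,1]\to F$, with finitely many steps, such that
\begin{equation}\label{eq:step}
    a(\eta_ix)\,\eta_i=a(x)\qquad(1\leq i\leq h)
\end{equation}
for all $x$ outside a set of measure at most $\xi$.
\end{lemma}

\begin{proof}
Let $\zeta=\xi/(h+1)$ and $\eta=\min_i\eta_i$. The speeds generate a free abelian multiplicative group of finite rank. A large box $F$ in this group satisfies $|F\mathbin{\triangle}\eta_iF|\leq\zeta|F|$ for all $i$. Choose $\lambda>1$ smaller than $b'/b$ for all $b<b'$ in $\bigcup_i\eta_iF$. Put a uniformly random order on the finitely many intervals $[\lambda^k,\lambda^{k+1})$, $k\in\Z$, that meet $F\cdot[\eta\zeta,1]$.

For $x\geq\eta\zeta$, let $a(x)$ be the $b\in F$ for which $bx$ lies in the earliest interval. Let $a$ be constant below $\eta\zeta$. If $x\geq\zeta$, then the points of $xF\cup x\eta_iF$ lie in distinct intervals. With probability at least $1-\zeta$, the earliest of them lies in $xF\cap x\eta_iF$, and then $a(x)x=a(\eta_ix)\eta_ix$. So the set where~\eqref{eq:step} fails has expected measure at most $\zeta+h\zeta=\xi$, and some order meets this bound.
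\end{proof}

\begin{lemma}\label{lem:rules}
For every $\xi\in(0,1)$, there is a finite set $\mathcal R$ of local rules with the following property. For every large even $t$, we can split $[t/2,t)$ into $O(1)$ intervals and assign a rule in $\mathcal R$ to each so that, for all $Y$ and all $n\in[t/2,t]$, the assigned rules have total loss at most
\[\Lambda(n)-\Lambda(t/2)+5\xi t\log(1/\kappa)\]
on $[t/2,n)$.
\end{lemma}

\begin{proof}
Take $F$ and $a$ from Lemma~\ref{lem:step}. Let $L$ be a large integer such that $L/b$ is an integer multiple of $c$ for every $b\in F$. Assign each position $n<t$ to \emph{cluster} number $\lfloor a(n/t)\,n/L\rfloor$. Call $n$ a \emph{cut} if it has a parent in a different cluster.

We first count the cuts. The set where~\eqref{eq:step} fails is a finite union of intervals, and the $i$th parent of $n$ is $n'=\eta_in+O(1)$. So for all but $\xi t+O(1)$ positions $n<t$, every parent $n'$ satisfies
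\[a(n'/t)\,n'=a(\eta_in/t)\,\eta_in+O(1)=a(n/t)\,n+O(1).\]
Such a position is a cut only if $a(n/t)\,n$ is within $O(1)$ of a multiple of $L$. This happens for $O(t/L+1)$ positions. None of these constants depends on $L$, so we can fix $L$ such that there are at most $2\xi t$ cuts for all large $t$.

Define a measure $\mu_t$ on $\Delta^t$ in the same way as $\mu$, except that the pair at each cut is uniform. Let $\bar\mu_t$ be its image on $\Gamma^t$. The probabilities of any prefix under $\mu$ and $\mu_t$ are within a factor $\kappa^{-2\xi t}$ of each other, and the same then holds for $\bar\mu$ and $\bar\mu_t$. So betting by the conditional probabilities of $\bar\mu_t$ incurs loss at most
\begin{equation}\label{eq:cutloss}
    \Lambda(n)-\Lambda(t/2)+4\xi t\log(1/\kappa)
\end{equation}
on $[t/2,n)$. Distinct clusters are independent under $\mu_t$, so each of these bets depends only on the earlier symbols in the same cluster.

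We now show that these bets are given by local rules. Let $J(k,b)$ be the set of integers in $[kL/b,(k+1)L/b)$. Cluster $k$ is
\[\bigcup_{b\in F}\{n\in J(k,b)\mid n<t\text{ and }a(n/t)=b\}.\]
Since $a$ has finitely many steps, after omitting $O(1)$ values of $k$ we can split the rest into $O(1)$ intervals, on each of which cluster $k$ equals $\bigcup_{b\in E}J(k,b)$ for a fixed set $E\subseteq F$.

A cluster that meets $[t/2,t)$ has $k=\Omega(t)$. Its intervals $J(k,b)$ are therefore far apart, and those with larger $b$ come earlier. As $c$ divides $L/b$, the $i$th parent of the position $kL/b+r\in J(k,b)$ is $kL\eta_i/b+r'$, where $r'$ depends only on $i$ and $r$. For large $t$, this parent lies in the cluster exactly when $b/\eta_i\in E$ and $0\leq r'<L\eta_i/b$. So the distribution of the cluster under $\mu_t$, with its positions indexed by the pairs $(b,r)$, depends only on $E$.

The bet at $n=kL/b+r$ is thus a fixed function of $E$, $b$, the residue $r=n\bmod(L/b)$, the preceding $r$ symbols, and the symbols in $J(k,b')$ for $b'\in E$ with $b'>b$. The interval $J(k,b')$ lies within a constant distance of $(b/b')n$, at an offset determined by $r$. So each pair $(E,b)$ defines a local rule. Let $\mathcal R$ be the set of these rules.

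These rules give the bets of $\bar\mu_t$ on $[t/2,t)$ with $O(1)$ changes of rule, except at the $O(1)$ positions in omitted clusters. Assign arbitrary rules in $\mathcal R$ to those positions. This adds $O(1)$ to~\eqref{eq:cutloss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
Apply Lemma~\ref{lem:rules} to every large power of two $t$. The terms involving $\Lambda$ telescope, and the powers of two less than $2n$ sum to less than $4n$. So on $[0,n)$ the assigned rules have loss at most $\Lambda(n)+20\xi n\log(1/\kappa)+O(1)$, and the rule changes $O(\log n)$ times.

Let $G'$ be the gambler from Lemma~\ref{lem:mix}. It loses $O(1)$ on each block that contains a change of rule or is incomplete. Hence
\[\ell_{G'}(Y,n)\leq\Lambda(n)+20\xi n\log(1/\kappa)+\frac nB\log|\mathcal R|+O(\log n).\]
Combine this with~\eqref{eq:source}, choosing first $\gamma$ small, then $\xi$ small, and then $B$ large.
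\end{proof}

\section{Two Heads Are Not Enough}\label{sec:two}

The following theorem shows that, for probing dimension, the three heads in Theorem~\ref{thm:main} cannot be replaced by two.

\begin{theorem}\label{thm:two}
For every $S\in\Sigma^\omega$ and every coding $\varphi:\Sigma\to\{0,1\}$,
\[\pdim(\varphi(S))\leq\adimFS{(2)}(S)\log|\Sigma|.\]
\end{theorem}

We use three known facts, where $K$ denotes prefix Kolmogorov complexity.
\begin{enumerate}
    \item A graph on a linearly ordered vertex set is planar if it has no edges $\{a,d\}$ and $\{b,c\}$ with $a<b<c<d$ (Heath and Rosenberg~\cite{HR92}).
    \item For every $\xi>0$ there is a $c$ such that, in every finite planar graph, deleting at most a fraction $\xi$ of the vertices leaves components with at most $c$ vertices each (Lipton and Tarjan~\cite{LT80}).
    \item For fixed $c$ and strings $x_1,\ldots,x_c$ of length at most $t$, symmetry of information gives $\sum_iK(x_i\mid x_1,\ldots,x_{i-1})\leq K(x_1,\ldots,x_c)+O(\log t)$ (see~\cite{LiVit19}).
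\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $Y=\varphi(S)$, $\xi\in(0,1)$, and $s>\adimFS{(2)}(S)\log|\Sigma|$. Fix a 2-FSG $G$ with $\ell_G(S,t)\leq st$ for infinitely many $t$. For such a $t$, divide $[0,t)$ into blocks of length $B=\lceil\log^2t\rceil$, the last possibly shorter.

Join a block $J$ to an earlier block $J'$ if the trailing head is in $J'$ during some step in which the leading head is in $J$. Both heads move monotonically, so this graph is planar by the first fact. Delete blocks as in the second fact. A \emph{cluster} is a remaining component or a single deleted block.

We describe the restriction of $S$ to each cluster separately. A deleted block is written out literally. In any other cluster we describe the blocks from left to right. For each block $J$, we give the state and head positions at its start, together with the symbols that the trailing head reads in deleted blocks during $J$ and their locations. These data and the earlier blocks of the cluster allow us to simulate $G$ on any candidate for $J$, treating unknown earlier symbols as a fixed letter. This defines a computable distribution on the candidates. The true block has probability $2^{-\ell_J}$, where $\ell_J$ is the loss of $G$ on $J$, so it can be specified with $\ell_J+O(1)$ further bits.

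The intervals scanned by the trailing head during consecutive blocks overlap in at most one position. So at most $\xi t+o(t)$ symbols from deleted blocks are supplied in total, in addition to the deleted blocks themselves. States and locations cost $O(\log t)$ bits per block, which is $o(t)$ in total. Write $Y_J$ for the restriction of $Y$ to $J$, and $Y_{<J}$ for the list of its restrictions to the earlier blocks in the cluster of $J$. Applying $\varphi$ and then the third fact to each cluster gives
\begin{equation}\label{eq:chain}
    \sum_JK(Y_J\mid Y_{<J})\leq st+2\xi t\log|\Sigma|+o(t).
\end{equation}

Our probing gambler bets uniformly by default, and it reads one hint bit whenever $n$ is a power of two. For a rapidly increasing sequence of the values $t$ above, the hint bit at the power of two in $(\xi t/2,\xi t]$ tells it to begin a phase. The hints then supply $t$. For each subsequent block $J$ of $[0,t)$, they supply the locations of the earlier blocks in its cluster and a shortest program for $Y_J$ given $Y_{<J}$. The gambler probes those blocks, computes and stores $Y_J$, and bets everything on it.

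This run has $\tim(n)=O(n)$ and $\mem(n)=O(\log^2n)$, so it is subquadratic. Earlier phases contribute $o(t)$ to its loss at time $t$. By~\eqref{eq:chain}, that loss is at most $(s+\xi+2\xi\log|\Sigma|)t+o(t)$. Since $s$ and $\xi$ were arbitrary, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conc}

Oblivious multi-head dimension shares the data processing inequality with finite-state and constructive dimension. Adaptive multi-head dimension loses it as soon as two trailing heads are available, and no subquadratic probing gambler can make up for the erased information.

Several questions remain. First, our alphabet is very large. Does Theorem~\ref{thm:main} hold over four letters, or for the even-indexed bits of a binary sequence? Second, the gambler in Theorem~\ref{thm:two} uses hints. If $\aDimFS{(2)}(S)=0$, how large can $\adimFS{\mh}(\varphi(S))$ be? Third, how many heads does $G'$ need in Theorem~\ref{thm:obl}, as a function of $G$ and $\varepsilon$? Finally, our sequence receives random symbols and movement instructions on a set of density zero. Is there a sequence that an adaptive gambler predicts without a single error and that has a coding of adaptive multi-head dimension 1?

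\end{document}
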